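# Reordering the Examples Can Select Any Interpolant in Positive Semidefinite Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the order of the examples affects the implicit bias of stochastic gradient descent (SGD) on a full dimensional factorization $X=UU^\top\in\mathbb R^{n\times n}$. For the square loss, a small constant step size $\eta$ and small initialization, we prove that a suitable order makes SGD converge arbitrarily close to *any* prescribed positive semidefinite solution. In this order, the numbers of visits to two examples never differ by more than $O(1/\eta)$. The result requires nonzero labels, a positive definite solution, and explicit conditions on the measurements. The conditions hold with high probability for slightly more than $n$ Gaussian rank-one measurements. They also hold for matrix completion with an observed diagonal and a suitable sign pattern, and for an open set of pairs of measurements in every dimension $n\ge4$. The last case gives a counterexample to a conjecture of Jurdjevic and Kupka on bilinear control systems.

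## 1 Introduction

When many models fit the training data, the optimization algorithm decides which one is learned. This choice is usually explained by the parametrization, the initialization and the step size. The order of the examples is expected to matter little, and for linear least squares this is correct. SGD started at zero stays in the span of the data, so the only solution it can converge to is the one of minimum norm.

Gunasekar et al. (2017) found the same robustness in matrix factorization with commuting measurements. With infinitesimal steps from a vanishing multiple of the identity, any solution reached has minimum nuclear norm, whichever examples are used at each step. They conjectured that full-batch gradient flow minimizes the nuclear norm for non-commuting measurements too. Low-rank recovery was later proved under restricted isometry (Li, Ma and Zhang, 2018). The general conjecture was questioned by Arora et al. (2019) and Razin and Cohen (2020), and refuted by Li, Luo and Lyu (2021), who described a greedy bias toward low rank in its place.

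We start from another observation of Gunasekar et al. Non-commuting measurements usually generate the whole matrix Lie algebra. So if the residuals could be replaced by arbitrary control signals, the iterate could be driven anywhere. They expected actual residuals to be too regular for this, and actual residuals are indeed constrained. A training step can only move a prediction toward its label, and it vanishes once the label is fitted. How much freedom remains when the data and the loss are fixed and only the order is chosen?

We show that for several natural families of problems with a positive definite solution, all of it remains. From small initialization, SGD can be made to converge near any solution. The Lie algebra condition does not by itself give the control that we need, because the available moves cannot be reversed. The additional ingredient is a change of sign in the leading eigenspaces of positive combinations of the measurements.

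Lie brackets have been used to decide when gradient flow is a mirror flow (Li, Wang, Lee and Arora, 2022) and to find its conservation laws (Marcotte et al., 2023). There the loss or the data may vary freely. Shumailov et al. (2021) demonstrated attacks by reordering in experiments. Rukhovich et al. (2025) and Sweeney (2026) use the bracket of two gradients to predict the local effect of exchanging two training stages. To our knowledge, no earlier result shows that reordering a fixed underdetermined training set reaches all of its solutions. Our main tools come from the theory of semigroups acting on flag manifolds (San Martin, 1993; San Martin and Tonelli, 1995).

## 2 Factorized SGD for Matrix Regression

Let $n\ge2$, let $A_1,\dots,A_m$ be symmetric $n\times n$ matrices, and let $y\in\mathbb R^m$. Write $\mathcal A(X)_i=\langle A_i,X\rangle$ and $\mathcal A^*(r)=\sum_i r_iA_i$. The set of solutions is
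$$\mathcal S=\{X\succeq0:\ \mathcal A(X)=y\}.$$
Throughout, we assume that the labels are **admissible**: every $y_i$ is nonzero, and $\mathcal S$ contains a positive definite matrix. For linearly independent measurements, $\mathcal S$ then has dimension $n(n+1)/2-m$.

An *order* is a sequence $i_0,i_1,\dots$ in $\{1,\dots,m\}$. SGD on the losses $\frac14(\langle A_i,UU^\top\rangle-y_i)^2$, with $U\in\mathbb R^{n\times n}$, is
$$U_{t+1}=U_t-\eta\big(\langle A_{i_t},X_t\rangle-y_{i_t}\big)A_{i_t}U_t,\qquad X_t=U_tU_t^\top. \tag{1}$$
We initialize at $X_0=\alpha X_{\rm init}$ with $X_{\rm init}\succ0$. The sequence $X_t$ does not depend on how $X_0$ is factored, so we take $U_0=X_0^{1/2}$.

We want to reorder the examples without dropping or reweighting them. An order has **lag** at most $D$ if, at every time, the numbers of visits to any two examples differ by at most $D$. An order of lag one is a sequence of *epochs*, each a permutation of the examples. An order of lag $D$ is obtained from the cyclic order by moving each term by $O(mD)$ places.

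If $\alpha$ is fixed and $\eta D\to0$, standard averaging shows that (1) follows the full-batch gradient flow on bounded intervals of the time $\eta t$. We therefore consider lag of order $1/\eta$.

Below, $\|\cdot\|$ is the operator norm of a matrix or the Euclidean norm of a vector, and eigenvalues are listed in decreasing order.

## 3 Order Universality and Main Result

**Definition.** The problem $(\mathcal A,y)$ is *order-universal* if for every $X_{\rm init}\succ0$ and $\varepsilon>0$ there are $\alpha_0,\eta_0,C>0$ with the following property. For all $\alpha\le\alpha_0$, all $\eta\le\eta_0$ and every $\bar X\in\mathcal S$, there is a finite order such that:

1. it has lag at most $C/\eta$ and length at most $C\eta^{-1}\log(1/\alpha)$, and it uses all examples equally often;
2. when it is followed by any infinite sequence of epochs, $X_t$ converges to a point of $\mathcal S$ within distance $\varepsilon$ of $\bar X$.

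The bounds on the step size and on the lag do not depend on $\alpha$.

**Theorem 1.** *In each of the following cases, the problem is order-universal for all admissible labels (in (c), for those with the stated signs).*

**(a) Rank-one measurements.** *$A_i=x_ix_i^\top$ with independent $x_i\sim N(0,I_n)$ and $m\ge n$. The conclusion holds with probability at least $1-8(3/4)^{(m-n)/2}$.*

**(b) Full-rank measurements.** *The $A_i$ are independent samples from an orthogonally invariant distribution with a density on the positive definite matrices, such as a nonsingular isotropic Wishart distribution. The conclusion holds with probability at least $1-n(3/4)^{\lfloor (m-1)/2\rfloor}$.*

**(c) Matrix completion.** *The diagonal is observed, together with the entries on the edges of a connected graph. The graph has a vertex of degree at least three, a cycle with an odd number of negative entries, and a cycle with an odd number of positive entries.*

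**(d) Two measurements.** *Here $n\ge4$ and $m=2$, and $(A_1,A_2)$ lies in a certain nonempty open set of pairs of positive definite matrices.*

Case (a) is a two-layer network $x\mapsto\|U^\top x\|^2$ with quadratic activation. For a fixed failure probability, its requirement on $m$ is sharp up to an additive constant. If $m<n$, some $v\ne0$ is orthogonal to all the $x_i$. Then $v^\top X_tv$ never changes, although $v^\top Xv$ is unbounded on $\mathcal S$.

In an order-universal problem, one order leads near a minimum nuclear norm solution, another near a maximum nuclear norm solution, and another near any given solution of full rank. If a continuous regularizer is asymptotically minimized under all orders of lag $O(1/\eta)$, it is constant on $\mathcal S$. This is so even if the regularizer may depend on the data and on $X_{\rm init}$.

## 4 Theoretical Analysis

We first describe the control system that an order provides. We then give a criterion for it to be controllable, and finally turn controls into orders.

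### Warm up: what the order controls

Put $B_i=A_i/y_i$ and $\varphi(U)=\max_i\langle B_i,UU^\top\rangle$. A step on example $i$ is
$$U\ \mapsto\ \Big(I+\eta y_i^2\big(1-\langle B_i,UU^\top\rangle\big)B_i\Big)U. \tag{2}$$
In the region $\varphi<1$ the coefficient of $B_i$ is positive. There we can move forward along any $B_i$, but never backward.

Let $\mathcal C=\{\sum_iw_iB_i:w\ge0\}$. A *word* is a finite sequence $w^1,\dots,w^p\in\mathbb R^m_{\ge0}$. With $H_j=\sum_iw_i^jB_i$, we define:

- its *product*, $e^{H_p}\cdots e^{H_1}$;
- its *path from* $U$, the matrices $e^{sH_j}e^{H_{j-1}}\cdots e^{H_1}U$ for $s\in[0,1]$ and $j\le p$;
- its *weight* on example $i$, $\ell_i=\sum_jw_i^j$, and its *length*, $\sum_i\ell_i$.

Let $\Sigma_N$ be the set of products of words of length at most $N$, and put
$$\Sigma=\bigcup_N\Sigma_N,\qquad \Gamma=\bigcup_N\operatorname{int}\Sigma_N.$$
Then $\Sigma$ is a semigroup, $\Gamma$ is open, and $\Sigma\Gamma\cup\Gamma\Sigma\subseteq\Gamma$. Every compact subset of $\Gamma$ lies in some $\Sigma_N$.

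We use the accessibility theorem of Krener (1974) in the following form. *If the $B_i$ generate $\mathbb R^{n\times n}$ as a Lie algebra, then $\Sigma_N$ has nonempty interior for every $N>0$.* In that case $\Gamma$ contains matrices arbitrarily close to $I$.

Accessibility is much weaker than controllability. For example, if all the $B_i$ have nonnegative off-diagonal entries, every matrix in $\Sigma$ is entrywise nonnegative, whatever the Lie algebra. We need a condition that excludes such invariant cones.

### The key condition: twisted eigenspaces

For $1\le k<n$, call **level $k$ twisted** if there is a continuous path $H:[0,1]\to\mathcal C$ with $\lambda_k(H(s))>\lambda_{k+1}(H(s))$ for all $s$, along which a continuous orthonormal basis $V(s)\in\mathbb R^{n\times k}$ of the top $k$-dimensional eigenspace satisfies
$$\det\big(V(0)^\top V(1)\big)<0.$$
For instance, $H$ may be a loop that reverses the orientation of this eigenspace. For $k=1$, such a reversal is the sign change of Herzberg and Longuet-Higgins (1963), also known as a Berry phase.

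**Theorem 2.** *A problem with admissible labels is order-universal if:*

- **(A1)** *$\operatorname{tr}B_i\ge0$ for all $i$, and $\mathcal C$ contains a positive definite matrix with distinct eigenvalues;*
- **(A2)** *the $B_i$ generate $\mathbb R^{n\times n}$ as a Lie algebra;*
- **(A3)** *all levels $1,\dots,n-1$ are twisted.*

The first part of the proof shows that forward moves can undo each other up to scale.

**Proposition 3.** *Under (A1)–(A3), $cI\in\Gamma$ for some $c>1$, and every matrix of positive determinant has a positive multiple in $\Sigma$.*

The use of invariant sets of flags follows San Martin and Tonelli (1995). Step 4 is a case of a theorem of San Martin (1993), and we include a direct proof.

*Proof.* Let $\mathcal F$ be the compact manifold of flags $F=(F_1\subset\dots\subset F_{n-1})$ in $\mathbb R^n$, where $\dim F_j=j$. The *$k$-circle* through $F$ is the set of flags that agree with $F$ except possibly in $F_k$. By compactness and Zorn's lemma, there is a minimal nonempty closed $\Sigma$-invariant set $\mathcal M\subseteq\mathcal F$. Its subset $\mathcal M^\circ=\Gamma\mathcal M$ is nonempty and open in $\mathcal F$.

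*Step 1: a twist gives a flag in $\mathcal M^\circ$ with a vanishing minor.* Fix $k$ and a path $H(s)$ that twists level $k$. By (A1), the discriminant is a nonzero polynomial on the span of $\mathcal C$, so matrices with distinct eigenvalues are dense in $\mathcal C$. After prepending a short segment, we may assume that $H(0)$ has distinct eigenvalues. Choose orthonormal coordinates in which $H(0)=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$.

Take $\gamma\in\Gamma$ close to $I$. For every $s$, the matrix $g(s)=\gamma e^{H(s)}\in\Gamma$ has $k$ eigenvalues of strictly larger modulus than the rest. Apply their spectral projector to $V(s)$. This gives a continuous basis $\tilde V(s)$ of their invariant subspace, uniformly close to $V(s)$. Thus $\det(V(0)^\top\tilde V(s))$ changes sign, and it vanishes at some $s_0$. Put $g=g(s_0)$ and $E=\operatorname{range}\tilde V(s_0)$.

Since $\mathcal M^\circ$ is open, it contains a flag $F$ such that $F_k$ is complementary to the invariant subspace of the other $n-k$ eigenvalues of $g$. Then $g^lF_k\to E$ as $l\to\infty$. Let $F'\in\mathcal M$ be a limit point of $g^lF$. The flag $gF'$ lies in $\mathcal M^\circ$, and its $k$th space is $E$. Represent it by an invertible matrix $M$ whose first $j$ columns span its $j$th space. The leading principal minor of $M$ of order $k$ is zero.

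*Step 2: $\mathcal M$ contains a $k$-circle.* We may assume that all other leading principal minors of $M$ are nonzero. To see this, write its leading $k\times k$ block as a product of a $k\times(k-1)$ and a $(k-1)\times k$ matrix, and treat these factors and the remaining entries as free parameters. Each other leading minor is a polynomial in the parameters. It is nonzero at the permutation matrix $P$ that exchanges $k$ and $k+1$. So a small generic perturbation of the parameters suffices, and it keeps the flag in $\mathcal M^\circ$.

Gaussian elimination writes $M$ as a product of a unit lower triangular matrix $L$, a permutation matrix and an invertible upper triangular matrix. The pattern of vanishing minors forces the permutation matrix to be $P$.

Let $F^\theta$ be the coordinate flag with its $k$th space replaced by $\operatorname{span}(e_1,\dots,e_{k-1},\theta e_k+e_{k+1})$. The flag of $M$ is $LF^0$, so $LF^\theta\in\mathcal M$ for all small $\theta$. With $D_t=e^{tH(0)}\in\Sigma$,
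$$D_tLF^{\theta}=(D_tLD_t^{-1})\,F^{\theta\exp(t(\lambda_k-\lambda_{k+1}))},\qquad D_tLD_t^{-1}\to I\quad(t\to\infty).$$
Given any real $\theta'$, take $\theta=\theta'e^{-t(\lambda_k-\lambda_{k+1})}$ and let $t\to\infty$. This gives $F^{\theta'}\in\mathcal M$. Being closed, $\mathcal M$ contains the whole circle.

*Step 3: $\Gamma$ is transitive on flags.* The flags whose $k$-circle lies in $\mathcal M$ form a nonempty closed invariant subset of $\mathcal M$. By minimality this subset is $\mathcal M$, for every $k$.

Any two flags are joined by a finite chain of circles, because upper triangular matrices and adjacent transpositions generate $GL_n$. Hence $\mathcal M=\mathcal F$, and by minimality every $\Sigma$-orbit is dense. For any flags $F,F'$, the open set $\Gamma^{-1}F'$ therefore meets $\Sigma F$. It follows that $F'\in\Gamma F$.

*Step 4: $\Gamma$ contains a scalar matrix.* For $\gamma\in\Gamma$ close to $I$, the matrix $d=\gamma e^{H(0)}\in\Gamma$ has distinct positive eigenvalues. Work in a basis of its eigenvectors. Let $F^{(0)},\dots,F^{(n-1)}$ be the flags of the cyclic shifts of this basis. Choose $a_j,b_j\in\Gamma$ with $a_jF^{(0)}=F^{(j)}$ and $b_jF^{(j)}=F^{(0)}$.

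For diagonal $D$, the matrix $b_jDa_j$ is upper triangular. Its diagonal is the $j$th cyclic shift of that of $D$, multiplied entrywise by a fixed vector with nonzero entries. For a positive diagonal matrix $f$, the product
$$u=b_0(df)^la_0\prod_{j=1}^{n-1}b_jd^la_j$$
therefore has diagonal entries $(\det d)^l\beta_if_{ii}^l$, where the $\beta_i\ne0$ do not depend on $l$ or $f$. Take $f_{ii}=|\beta_i|^{-1/l}$, with $l$ so large that $df\in\Gamma$. Then $u^2\in\Gamma$ is a positive multiple of a unit upper triangular matrix.

Every unit upper triangular matrix is a limit of real matrices of finite order. First perturb it so that all its superdiagonal entries are nonzero. It is then similar to the companion matrix of $(x-1)^n$. Next replace this polynomial by a nearby real polynomial whose roots are distinct roots of unity.

As $\Gamma$ is open, it contains a positive multiple of a matrix of finite order. A power of that element is $cI$ with $c>0$. By (A1), $\det\ge1$ on $\Sigma$, and $cI$ is an interior point, so $c>1$.

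Finally, the image of $\Gamma$ under $g\mapsto g/(\det g)^{1/n}$ is an open subsemigroup of the connected group $SL_n(\mathbb R)$, and it contains $I$. It is therefore the whole group. ∎

### From words to orders

Assume (A1)–(A3). Some convex combination of the $B_i$ is positive definite, so for some $\mu>0$,
$$\varphi(U)\ge\mu\|U\|_F^2. \tag{3}$$
In particular, $\{\varphi\le1\}$ and $\mathcal S$ are compact.

We first show that SGD can follow a word. The error is multiplicative, so the estimate does not deteriorate near the origin.

**Lemma 4.** *For every $\kappa\in(0,1)$ there are $a,b>0$ with the following property. Fix a word with product $g$ and weights $\ell_i$, and fix $\delta>0$. For all sufficiently small $\eta$, and every $U$ from which the path stays in $\{\varphi\le1-\kappa\}$, some sequence of SGD steps takes $U$ to $\tilde gU$ with $\|\tilde g-g\|\le\delta$. It uses example $i$ between $a\ell_i/\eta$ and $b\ell_i/\eta$ times.*

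*Proof.* By the Lie–Trotter formula, we may replace the word by one with the same weights whose factors all have the form $e^{tB_i}$, $t>0$. The partial products change by as little as we like.

On the compact set $\{\varphi\le1-\kappa/2\}$, the coefficient of $B_i$ in (2) lies between two positive multiples of $\eta$. To implement $e^{tB_i}$, repeat example $i$ until these coefficients first sum to at least $t$. The number of steps lies between two fixed multiples of $t/\eta$. The product of the steps is $e^{tB_i}+O(\eta)$, and the partial products satisfy the corresponding estimate.

There are finitely many factors, and $U$ is bounded by (3). So, for a fine enough Trotter approximation and small $\eta$, induction on the steps keeps the iterates in $\{\varphi\le1-\kappa/2\}$ and gives the stated error. ∎

The next lemma grows the initialization into any prescribed small matrix. This takes time of order $\log(1/\alpha)$, so both the discretization error and the lag have to be corrected along the way.

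**Lemma 5.** *There is $\rho>0$ with the following property. Let $\det W>0$, $\|W\|_F\le\rho$, $X_{\rm init}\succ0$ and $\delta>0$. There are $\alpha_0,\eta_0,C>0$ such that, for $\alpha\le\alpha_0$ and $\eta\le\eta_0$, some order takes $U_0$ to $hW$ with $\|h-I\|\le\delta$. It has lag at most $C/\eta$ and length at most $C\eta^{-1}\log(1/\alpha)$.*

*Proof.* We use two kinds of words.

*Correcting words.* By Proposition 3, $\{c>0:cI\in\Gamma\}$ is an open multiplicative semigroup with an element larger than one. It therefore contains a half-line $[c_0,\infty)$, where we take $c_0\ge2$. For small $\delta_0\in(0,1)$, the compact set
$$\mathcal K=\{ch^{-1}:\ c_0\le c\le c_0^2,\ \|h-I\|\le\delta_0\}$$
lies in $\Gamma$, and hence in some $\Sigma_N$.

*Balancing words.* Let $P_i$ cyclically permute an orthonormal eigenbasis of $B_i$, with one sign changed if necessary so that $\det P_i=1$. By Proposition 3, some word has as its product a positive multiple $g_i$ of $P_i$. For every $T>0$ we have $(P_ie^{TB_i})^{2n}=e^{2T\operatorname{tr}B_i}I$. Hence
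$$(g_ie^{TB_i})^{2n}=\omega_iI,\qquad \omega_i\ge1. \tag{4}$$
This word has weight at least $2nT$ on example $i$. Its other weights do not depend on $T$.

A *round for example $i$* is a word of length at most $N$ with product in $\mathcal K$, followed by the word (4). Its total weight on the examples other than $i$ is at most a constant $K$ that does not depend on $T$. Take $a,b$ from Lemma 4 with $\kappa=1/2$, and fix $T$ so that
$$2nTa/m\ge bK+1. \tag{5}$$
Rounds now have bounded length. Choose $\rho$ so that the path of every round from every $U$ with $\|U\|_F\le2\rho$ stays in $\{\varphi\le1/2\}$. This choice does not depend on $W$ or $\delta$. We may assume $\delta\le\delta_0$.

*Controlling the shape.* Proposition 3 gives a word whose product is a positive multiple of $WX_{\rm init}^{-1/2}$. For small $\alpha$, its path from $U_0$ stays in $\{\varphi\le1/2\}$. By Lemma 4, $O(1/\eta)$ steps lead to a state
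$$U=s\,hW,\qquad \|h-I\|\le\delta, \tag{6}$$
where $s$ is a fixed multiple of $\sqrt\alpha$. We take $\alpha$ small enough that $s\le1/c_0$.

Suppose that (6) holds with $s\le1$, and let $c\in[c_0,c_0^2]$. Run a round for example $i$ whose correcting word approximates $ch^{-1}$. We can arrange that the resulting matrix $\tilde g$ satisfies $\|\tilde g-\omega_ich^{-1}\|\le\delta$. A finite net of $\mathcal K$ suffices for this, so one bound on $\eta$ serves for all rounds. The new state is $(\omega_ics)h'W$, where $h'=\tilde gh/(\omega_ic)$ and
$$\|h'-I\|\le\delta\|h\|/c\le\delta.$$
Thus (6) is preserved. A correcting word alone acts in the same way, with $\omega_i$ replaced by $1$.

Let $\omega=\max_i\omega_i$. Run rounds with $c=c_0$ as long as $s\le1/(c_0^2\omega)$. After $O(\log(1/\alpha))$ rounds we have $c_0\le1/s<c_0^2\omega$. Write $1/s=c^L$ with $c\in[c_0,c_0^2]$ and a bounded positive integer $L$. Then $L$ correcting words bring $s$ to exactly $1$.

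*Controlling the lag.* Run each round for an example $i$ that has so far been used least. Let $x$ be the vector of visit counts minus their mean, so that $x_i\le-\|x\|_\infty/m$. Let $v$ be the vector of counts in the round. By Lemma 4 and (5),
$$\langle x,v\rangle\le\frac{\|x\|_\infty}{\eta}\Big(-\frac{2nTa}{m}+bK\Big)\le-\frac{\|x\|_\infty}{\eta}.$$
Also $\|v\|=O(1/\eta)$. So the round increases $\|x\|^2$ by at most $-2\|x\|_\infty/\eta+O(1/\eta^2)$, which is negative once $\|x\|$ exceeds a fixed multiple of $1/\eta$. Hence $\|x\|=O(1/\eta)$ throughout the rounds. The first word and the last $L$ words add only $O(1/\eta)$ steps. ∎

It remains to travel from a small matrix to a given solution without overshooting any label. We construct this path backward.

**Lemma 6.** *Let $\bar U\neq0$ satisfy $\varphi(\bar U)<1$, and let $\rho>0$. There is a word with product $g$ such that $W=g^{-1}\bar U$ has $\|W\|_F\le\rho$, and the path from $W$ stays in $\{\varphi<1\}$.*

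*Proof.* Consider any $U\ne0$. Call $i$ active if $\langle B_iU,U\rangle=\varphi(U)$. Let $HU$ be the point of least Frobenius norm in the convex hull of the active $B_iU$, where $H$ is a convex combination of the active $B_i$.

We have $\langle HU,U\rangle=\varphi(U)>0$, so $HU\ne0$. Minimality gives $\langle B_iU,HU\rangle\ge\|HU\|_F^2>0$ for every active $i$. Therefore
$$\varphi(e^{-tH}U)<\varphi(U)\quad\text{for all small }t>0. \tag{7}$$

Let $\mathcal R$ be the set of points reached from $\bar U$ by finitely many moves $U\mapsto e^{-tH}U$, with $H\in\mathcal C$ and $t\ge0$, without leaving $\{\varphi<1\}$. Suppose that $\varphi_*=\inf_{\mathcal R}\varphi$ is positive. By (3), a minimizing sequence has a limit point $U_*\neq0$, with $\varphi(U_*)=\varphi_*<1$.

Take a short move (7) at $U_*$ and apply it to a sufficiently close point of $\mathcal R$. By continuity it stays in $\{\varphi<1\}$ and ends below $\varphi_*$, a contradiction. Thus $\varphi_*=0$, and by (3) the set $\mathcal R$ contains a point $W$ with $\|W\|_F\le\rho$. Reverse the moves that lead to $W$. ∎

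Near a positive definite solution, further visits do no harm.

**Lemma 7.** *Let $X^\circ\in\mathcal S$ be positive definite and let $\varepsilon>0$. There are a neighborhood $\mathcal N$ of $(X^\circ)^{1/2}$ and $\eta_0>0$ such that the following holds for $\eta\le\eta_0$. Start in $\mathcal N$. Repeat example $1$ any finite number of times, then example $2$, and so on up to $m$. Then run arbitrary epochs. The matrices $X_t$ converge to a point of $\mathcal S$ within $\varepsilon$ of $X^\circ$.*

*Proof.* Work in a small ball around $(X^\circ)^{1/2}$ on which $\|UU^\top-X^\circ\|\le\varepsilon$ and the singular values of $U$ are bounded below. Put $r=\mathcal A(UU^\top)-y$.

A step on example $i$ moves $U$ by $O(\eta|r_i|)$ and multiplies $r_i$ by $1-2\eta\|A_iU\|_F^2+O(\eta^2)$. Since $A_i\neq0$, any number of such steps moves $U$ by $O(|r_i|)$ in total. So the $m$ runs together move $U$ by $O(\|r\|)$, and they increase $\|r\|$ by at most a constant factor.

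An epoch, in any order, changes $U$ by $-\eta\mathcal A^*(r)U+O(\eta^2\|r\|)$. It changes $\|r\|^2$ by
$$-4\eta\|\mathcal A^*(r)U\|_F^2+O(\eta^2\|r\|^2).$$
The vector $r$ lies in the range of $\mathcal A$, on which $\mathcal A^*$ is injective. So each epoch multiplies $\|r\|$ by at most $1-c\eta$, for a constant $c>0$. The total displacement over all epochs is again $O(\|r\|)$.

If $\mathcal N$ is small enough, these bounds keep the iterates in the ball. They also show that the iterates converge and that $r\to0$. ∎

*Proof of Theorem 2.* The set $\mathcal S$ is compact and convex, and its positive definite elements are dense in it. By passing to a finite net, it suffices to treat one positive definite target $X^\circ$.

Take $\mathcal N$ from Lemma 7. Choose $\theta\in(0,1)$ so that $\bar U=\theta(X^\circ)^{1/2}$ lies in the interior of $\mathcal N$. Then $\varphi(\bar U)=\theta^2<1$. Take $\rho$ from Lemma 5, and take $W$ and a word from Lemma 6. Note that $\det W>0$.

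The path of this word from $W$ is a compact subset of $\{\varphi<1\}$. So there are $\kappa,\delta>0$ such that, whenever $\|h-I\|\le\delta$, the path from $hW$ stays in $\{\varphi\le1-\kappa\}$ and ends in a fixed compact subset of the interior of $\mathcal N$.

Lemma 5 takes $U_0$ to such an $hW$. Lemma 4 then takes it into $\mathcal N$ in $O(1/\eta)$ more steps. Finally, repeat each example in turn until all counts equal the largest count. This takes $O(1/\eta)$ steps and does not increase the lag. Lemma 7 covers these repetitions and all later epochs. ∎

## 5 Four Families of Measurements

We prove Theorem 1 by checking (A1)–(A3). In cases (a), (b) and (d), admissible labels are positive. Then $\mathcal C$ is the cone generated by the $A_i$, so the conditions do not depend on the labels.

We will use twice that (A2) holds for all pairs of symmetric matrices outside a proper algebraic set. Failure is an algebraic condition, so one example suffices. Take the all-ones matrix and a diagonal matrix $D$ whose differences $D_{aa}-D_{bb}$, $a\ne b$, are distinct and nonzero. Repeated brackets with $D$ separate all the matrices $e_ae_b^\top$ with $a\neq b$. These generate the traceless matrices, and the all-ones matrix supplies the trace.

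### Rank-one measurements

Almost surely, $x_1,\dots,x_n$ form a basis and no two of them are orthogonal. For small $\tau$, the eigenvalues of $\sum_{i\le n}\tau^iA_i$ are of the distinct orders $\tau,\dots,\tau^n$. This gives (A1). Moreover,
$$[A_i,A_j]=(x_i^\top x_j)(x_ix_j^\top-x_jx_i^\top),$$
$$[A_i,\,x_ix_j^\top-x_jx_i^\top]=\|x_i\|^2(x_ix_j^\top+x_jx_i^\top)-2(x_i^\top x_j)A_i.$$
So the Lie algebra contains every $x_ix_j^\top$ with $i,j\le n$, which gives (A2).

Fix $k<n$. Let $\Pi$ be the projection onto the orthogonal complement of $x_1,\dots,x_{k-1}$, and put $z_j=\Pi x_j$. We claim that level $k$ is twisted if three indices $a,b,c\ge k$ satisfy
$$(z_a^\top z_b)(z_b^\top z_c)(z_c^\top z_a)<0. \tag{8}$$

Let $N(s)$ run around the triangle with vertices $A_a,A_b,A_c$. On the first side, $\Pi N(s)\Pi$ is a convex combination of $z_az_a^\top$ and $z_bz_b^\top$. Put $z_b'=\operatorname{sign}(z_a^\top z_b)z_b$. In the basis $z_a,z_b'$ of their span, this map has positive entries in the interior of the side. By the Perron–Frobenius theorem its top eigenvalue is simple, and its top eigenvector turns continuously from the direction $z_a$ to the direction $z_b'$. The other two sides are alike. By (8), the eigenvector returns with the opposite sign.

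Now put $H(s)=R\sum_{i<k}A_i+N(s)$. As $R\to\infty$, the gap at level $k$ stays bounded below. The top $k$-dimensional eigenspace converges uniformly to the span of $x_1,\dots,x_{k-1}$ and the eigenvector just described. For large $R$ the loop reverses its orientation, which proves the claim.

Condition on $x_1,\dots,x_k$ and take $a=k$. Write $z_b=(\xi,w)$ and $z_c=(\xi',w')$ in components along $z_a$ and orthogonal to it. These are independent standard Gaussians, with $w,w'\in\mathbb R^{n-k}$. Condition (8) becomes $\xi\xi'(\xi\xi'+w^\top w')<0$, which has probability
$$\tfrac12\,\mathbb P\big(|w^\top w'|>|\xi\xi'|\big)\ge\tfrac14.$$
The inequality holds because $w^\top w'$ is distributed as $\|w\|$ times an independent standard Gaussian, and $\|w\|\ge|w_1|$.

There are $\lfloor(m-k)/2\rfloor$ disjoint pairs $(b,c)$, and they are conditionally independent. Thus (A3) fails with probability at most
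$$\sum_{k=1}^{n-1}(3/4)^{\lfloor(m-k)/2\rfloor}\le\frac{(3/4)^{(m-n)/2}}{1-\sqrt{3/4}}\le8(3/4)^{(m-n)/2}.$$
This proves (a).

### Full-rank measurements

We may assume $m\ge3$, since the bound is otherwise empty. Conditions (A1) and (A2) hold almost surely. Symmetric matrices with a repeated eigenvalue form a set of codimension two. So almost surely the segments between the $A_i$ avoid this set.

Let $V_1,V_2,V_3$ be bases of the top $k$-dimensional eigenspaces of three measurements. The sign of
$$\det(V_1^\top V_2)\det(V_2^\top V_3)\det(V_3^\top V_1) \tag{9}$$
does not depend on the choice of bases. Choose them by carrying an orthonormal basis along the segments from the first measurement to the second, and on to the third. If (9) is negative, one of its factors is negative, and the corresponding part of the path twists level $k$.

We show that, given $V_1$, (9) is negative with probability at least $1/4$. Complementary principal minors of a rotation matrix are equal, so passing to orthogonal complements preserves the sign of (9). We may therefore assume $k\le n/2$. By invariance, take $V_1=(e_1,\dots,e_k)$ and let $V_2,V_3$ be independent standard Gaussian $n\times k$ matrices.

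Let $p^\top,q^\top$ be their first rows, and let $P,Q$ consist of the remaining rows. Then
$$\det(V_2^\top V_3)=\det(P^\top Q)(1+\zeta),\qquad \zeta=q^\top(P^\top Q)^{-1}p.$$
The substitution $p\mapsto-p$ preserves the distribution and $|\zeta|$. When $|\zeta|<1$, it reverses the sign of (9). So (9) is negative with probability at least $\frac12\mathbb P(|\zeta|<1)$.

Given $Q$, the matrix $P^\top Q$ is distributed as $G(Q^\top Q)^{1/2}$, where $G$ is a standard Gaussian $k\times k$ matrix. For a standard Gaussian $l\times k$ matrix $Z$ with $l\ge k$ and a fixed unit vector $v$, the quantity $1/(v^\top(Z^\top Z)^{-1}v)$ has the $\chi^2_{l-k+1}$ distribution. Applying this to $Q$ and to $G^\top$ gives
$$\zeta^2\ \overset{d}{=}\ \frac{\chi_1^2\,\chi_k^2}{\tilde\chi_1^2\,\chi^2_{n-k}},$$
with four independent factors. Since $k\le n-k$, we get $\mathbb P(|\zeta|<1)\ge1/2$.

Condition on $A_1$ and split the other measurements into $\lfloor(m-1)/2\rfloor$ disjoint pairs. A union bound over $k$ proves (b).

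### Matrix completion

Let $s_{ab}$ be the sign of the observed entry on the edge $ab$. The diagonal labels are positive. So $\mathcal C$ is generated by the matrices $e_ae_a^\top$ and $s_{ab}(e_ae_b^\top+e_be_a^\top)$, and (A1) holds. Brackets with $e_ae_a^\top$ put $e_ae_b^\top$ and $e_be_a^\top$ in the Lie algebra for every edge. Since the graph is connected, (A2) follows.

To twist level $k$, place $k$ labelled tokens on distinct vertices. They represent an ordered basis of coordinate vectors. Suppose that $a$ is occupied and its neighbor $b$ is empty. For $0\le\theta\le\pi/2$, put $v=\cos\theta\,e_a+s_{ab}\sin\theta\,e_b$. The sum of $vv^\top$ and the coordinate projections of the other tokens is a rank-$k$ projection in $\mathcal C$. This path slides the token from $a$ to $b$ and multiplies its vector by $s_{ab}$.

A sequence of slides that returns to the same occupied set is therefore a loop. It multiplies the orientation by the sign of the permutation of the tokens, times the product of the signs of the edges used. We give a loop of sign $-1$ for every level.

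- **Level $1$.** Move the token around a cycle with an odd number of negative entries.
- **Levels $2\le k\le n-2$.** Let a vertex $o$ have neighbors $a,b,c$. Put tokens on $a$ and $b$, leave $o$ and $c$ empty, and put the other tokens elsewhere. Slide $a\to o\to c$, then $b\to o\to a$, then $c\to o\to b$. Every edge is used twice, and two tokens are exchanged.
- **Level $n-1$.** Move the empty vertex around a cycle of length $l$ with an odd number of positive entries. Each edge is used once, and $l-1$ tokens are permuted cyclically. The sign is $(-1)^{l}\prod s_{ab}=\prod(-s_{ab})=-1$.

This proves (c).

### Two measurements

Let $n\ge4$, and name the coordinates $p,q,1,\dots,n-2$. For $u$ between $u_-=-n$ and $u_+=5n/2$, consider the lines
$$d_p(u)=-u,\qquad d_q(u)=u,\qquad d_1(u)=1-u/n,\qquad d_j(u)=1-j\quad(2\le j\le n-2).$$
From top to bottom, they are in the order $p,1,2,\dots,n-2,q$ at $u_-$. At $u_+$ they are in the order $q,2,1,3,\dots,n-2,p$. No three lines meet. As $u$ increases, the set of the $k$ highest lines changes only as follows.

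| Level | First change | Second change |
|---|---|---|
| $k=1$ | $1$ replaces $p$ | $q$ replaces $1$ |
| $k=2$ | $q$ replaces $p$ | $2$ replaces $1$ |
| $k=j+1\ge3$ | $q$ replaces $j$ | $j$ replaces $p$ |

Let $J$ be symmetric with zero diagonal, with $J_{p1}=-1$ and $J_{12}=\theta>0$, and with all other entries above the diagonal equal to $1$. Put
$$H(u)=\operatorname{diag}(d_a(u))+\tau J.$$
We will choose $\theta$ small, and then $\tau>0$ small.

Near a crossing of the lines $a$ and $b$, the two corresponding eigenvalues are separated from the others. On their invariant subspace, in a suitable orthonormal basis within $O(\tau)$ of $e_a,e_b$, the matrix $H(u)$ has off-diagonal entry $\tau J_{ab}+O(\tau^2)\ne0$. So the two eigenvalues do not meet, and the product of the two coordinates of the upper eigenvector has the sign of $J_{ab}$. Thus, when $b$ replaces $a$, a continuous basis of the top eigenspace changes $e_a$ into $\operatorname{sign}(J_{ab})e_b$, up to $o(1)$.

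Let $v_a^\pm$ be the unit eigenvector of $H(u_\pm)$ near $e_a$. First-order perturbation theory gives $\langle v_a^-,v_a^+\rangle=1+O(\tau^2)$ and, for $a\ne b$,
$$\langle v_a^-,v_b^+\rangle=\tau J_{ab}c_{ab}+O(\tau^2),\qquad c_{ab}=\frac1{(d_a-d_b)(u_-)}+\frac1{(d_b-d_a)(u_+)}.$$
The number $c_{ab}$ is positive whenever line $a$ starts above line $b$ and ends below it. We can now compute the determinant in the definition of a twist.

- At level $1$, the vector $v_p^-$ is carried to $-v_q^+$. The determinant is $-\tau c_{pq}+O(\tau^2)$.
- At level $2$, the basis $(v_p^-,v_1^-)$ is carried to one with the orientation of $(v_q^+,v_2^+)$. The determinant is $\tau^2(\theta c_{pq}c_{12}-c_{p2}c_{1q})+O(\tau^3)$.
- At level $j+1\ge3$, the basis $(v_p^-,v_j^-,v_1^-,\dots,v_{j-1}^-)$ is carried to one with the orientation of $(v_j^+,v_q^+,v_1^+,\dots,v_{j-1}^+)$. The determinant is $-\tau c_{pq}+O(\tau^2)$.

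For small $\theta$ and then small $\tau$, all of these are negative.

Let $A_1=H(u_-)+RI$ and $A_2=H(u_+)+RI$, with $R$ so large that both are positive definite. Then (A1) holds, and the segment from $A_1$ to $A_2$ twists every level. Both properties persist in a neighborhood of the pair, and (A2) holds on an open dense subset of that neighborhood. This proves (d) and completes the proof of Theorem 1. ∎

Jurdjevic and Kupka (1981) conjectured that the bilinear system $\dot x=(A+uB)x$, with a scalar control $u$, is never controllable on $\mathbb R^n\setminus\{0\}$ when $A$ and $B$ are symmetric. Sachkov (1998) discusses the conjecture and the known cases $n\le3$. We are not aware of an earlier counterexample.

**Corollary 8.** *For every $n\ge4$ there are traceless symmetric matrices $A,B$ such that $\dot g=(A+uB)g$, with piecewise constant $u\in[-1,1]$, is controllable on $SL_n(\mathbb R)$. In particular, $\dot x=(A+uB)x$ is controllable on $\mathbb R^n\setminus\{0\}$.*

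*Proof.* Take a pair $(A_1,A_2)$ from (d). Let $A$ and $B$ be the traceless parts of $(A_1+A_2)/2$ and $(A_2-A_1)/2$. The set reachable from $I$ is $\{g/(\det g)^{1/n}:g\in\Sigma\}$. By Proposition 3, this is $SL_n(\mathbb R)$. ∎

## 6 Discussion

For commuting measurements, the implicit bias at infinitesimal step size can be read off from the data and the initialization. For the problems of Theorem 1, the order can override it completely. Any nontrivial description of the solution selected in these problems must use more about the sampling than the fact that all examples are visited equally often, up to a lag of order $1/\eta$.

Gunasekar et al. suggested that, for regular controls, the non-commutative terms of the time ordered exponential are of lower order than the direct term, the integral of $-\mathcal A^*(r_t)$. Our orders show that this can fail for the residuals that SGD itself produces. While steering, they switch examples a bounded number of times per unit of $\eta t$. Their counts are balanced and their iterates grow geometrically, so the direct term stays within $O(1)$ of a multiple of $\mathcal A^*(y)$ as $\alpha\to0$. The limit can nevertheless be near any solution.

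The results have three limitations. First, the orders are designed for their targets, and we make no claim about typical random orders. Second, the constants come from compactness and may depend badly on $n$ and $\varepsilon$. Third, condition (A1) forces $\mathcal S$ to be bounded. It excludes asymmetric factorizations $UV^\top$, and more generally all measurements whose span contains no positive definite matrix. Which solutions an order can select in those problems remains open.
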